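# Criteria and Berry–Esseen Bounds for the Asymptotic Normality of Mahalanobis Depth-Based Theil-Sen Estimators with Deterministic Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we study the Mahalanobis depth-based Theil-Sen estimators of a fixed number $p\ge2$ of parameters, with deterministic covariates and independent errors. Under a Lindeberg condition and a nonsingular limiting score covariance, we give a necessary and sufficient condition for asymptotic normality at any scalar rate. This extends and corrects the main theorem of Li, Peng and Tan. We also prove a finite-sample Berry–Esseen bound over convex sets. Under small-ball, moment and nondegeneracy conditions it has the unimprovable order $n^{-1/2}$. For the affine equivariant estimator, with i.i.d. symmetric errors and a nonvanishing share of nonsingular subsamples, we show that the linear expansion and the normal limit hold together exactly when the maximal leverage tends to zero and an inverse moment of the errors is finite. For designs in general position with an intercept, we show that the slopes need no symmetry.

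*AMS 2000 subject classification:* primary 62G05; 62G20.

*Key words:* Berry–Esseen bound, efficiency, leverage, Mahalanobis depth, spatial median.

## 1 Introduction

The Theil-Sen estimator of a slope is the median of the slopes through pairs of observations (Theil, 1950; Sen, 1968). Peng, Wang and Wang (2008) studied it for deterministic covariates and general errors. With several covariates, one fits the model to small subsamples and takes a multivariate median of the fits. Zhou and Serfling (2008) and Dang, Peng, Wang and Zhang (2009) used the spatial median with random covariates. Shen (2009) used convexity to treat a Theil-type estimator with deterministic covariates.

Li, Peng and Tan (2009), LPT hereafter, built multivariate Theil-Sen estimators (MTSE's) from the Mahalanobis depth. Their Theorem 2 states a linear expansion and a root-$n$ normal limit for deterministic covariates. It assumes symmetric errors, a twice differentiable expected loss whose Hessian at the true parameter converges, convergence of the score covariance, and two moment conditions.

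In this article, we sharpen that theorem in three ways, keeping the dimension fixed.

First, Theorem 1 gives a necessary and sufficient condition for a normal limit. Of the hypotheses above it keeps the convergence of the score covariance, assumed nonsingular for necessity, and a weakened form of one moment condition. A centering condition replaces symmetry. The theorem also shows that the statement in LPT needs repair: in Example 1 all of its hypotheses hold and its covariance is wrong.

Second, Theorem 2 bounds the error of the normal approximation for each sample size. For symmetric errors with bounded densities, and designs satisfying moment and nondegeneracy bounds, this error is $O(n^{-1/2})$. The remainder in the expansion is then $O_p(n^{-1})$, even when $p=2$.

Third, for the affine equivariant MTSE with i.i.d. symmetric errors, Theorem 3 reduces everything to explicit conditions, provided a nonvanishing share of the subsamples is nonsingular. One is Huber's (1973) leverage condition and the other is an inverse moment of the errors. Theorem 4 removes symmetry for the slopes when the design is in general position.

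The closest necessary and sufficient conditions we know are for a real parameter and i.i.d. data: Smirnov (1952) for quantiles and Ferger (2025) for minimizers of convex U-processes. Knight (1998) gave general sufficient conditions for $L_1$ regression. Expansions for convex U-estimators with i.i.d. data are due to Chaudhuri (1992), Bose (1998) and Brunel (2025), among others. Shao and Zhang (2022) proved multivariate Berry–Esseen bounds for M-estimators with a smooth loss or a Lipschitz score. Our score is discontinuous and is built from overlapping subsamples with different laws. Their M-estimation theorems therefore do not apply, but we use their inequality for nonlinear statistics. See Cai, Yang and Zhang (2026) for recent refinements of it.

Section 2 defines the estimators and Section 3 states the main results. Section 4 compares the efficiency with least squares. Section 5 contains the proofs.

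## 2 The Theil-Sen Estimators and Their Centering, Score and Local Loss

In this section, we recall the MTSE's and set up the notation.

**The Multivariate Theil-Sen Estimators.** Consider the model
$$y_i=x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with deterministic $x_i\in\mathbb R^p$ and independent errors. The covariates and the error laws may depend on $n$. Fix $m\ge p\ge2$. Let $\mathcal J$ be the family, assumed nonempty, of $m$-subsets $J$ for which the matrix $X_J$ with rows $x_j^\top$, $j\in J$, has rank $p$. Write
$$\operatorname{av}f_J=\binom nm^{-1}\sum_{J\in\mathcal J}f_J .$$

Let $b_J$ be the least squares estimate from subsample $J$, and let $\Sigma_J$ be a deterministic positive definite scale matrix. Choose a square matrix $A_J$ with $A_J^\top A_J=\Sigma_J^{-1}$, and let $a_J=\|A_J\|$ be its operator norm. The MTSE $\hat\beta_n$ is any measurable minimizer of
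$$\Psi_n(b)=\operatorname{av}\big(\|A_J(b-b_J)\|-\|A_Jb_J\|\big).\tag{2}$$
The *spatial MTSE* has $A_J=I_p$. The *equivariant MTSE* has $m=p$ and $\Sigma_J=(X_J^\top X_J)^{-1}$, so that we may take $A_J=X_J$.

**Centering and Score.** Let $S(z)=z/\|z\|$ and $S^{(1)}(z)=(I_p-S(z)S(z)^\top)/\|z\|$, both set to zero at $z=0$. For a deterministic center $\beta_n$, put
$$Z_J=A_J(b_J-\beta_n),\qquad G_n=\sqrt n\operatorname{av}A_J^\top S(Z_J).\tag{3}$$

**Assumption 1.** *The center satisfies $\mathbb EG_n=0$.*

If the errors are symmetric about zero, this holds with $\beta_n=\beta_0$, and we always make that choice. If the errors have no atoms, it holds at every minimizer of $\mathbb E\Psi_n$.

Let $\xi_i=\mathbb E(G_n\mid\varepsilon_i)$, $G_n^\circ=\sum_i\xi_i$ and $V_n=\operatorname{Var}G_n^\circ$. When it is finite, write $H_n=\operatorname{av}\mathbb E[A_J^\top S^{(1)}(Z_J)A_J]$ for the expected Hessian.

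**The Local Loss.** Let $R(z,v)=\|z-v\|-\|z\|+v^\top S(z)$. For a rate $r_n>0$, define
$$Q_n(t)=\sqrt n\,r_n\operatorname{av}R(Z_J,A_Jt/r_n),\qquad q_n(t)=\mathbb EQ_n(t).\tag{4}$$
Both functions are convex and nonnegative, and they vanish at zero. The vector $\hat t_n=r_n(\hat\beta_n-\beta_n)$ minimizes $Q_n(t)-t^\top G_n$.

The closeness of $b_J$ to the center is measured by $\zeta_J=\min\{1,a_J/(r_n\|Z_J\|)\}\in(0,1]$. We put
$$\omega_{n,k}=\sqrt n\operatorname{av}a_J\mathbb E\zeta_J^k,\qquad D_n=\frac{\sqrt n}{r_n}\operatorname{av}\mathbb E\big[A_J^\top S^{(1)}(Z_J)A_J;\ \zeta_J<1\big].\tag{5}$$
The truncated Hessian $D_n$ is finite for all error laws.

## 3 Asymptotic Normality

In this section, we give the criterion for normality, then the rates, and finally the results for the equivariant MTSE.

**Assumption 2.** *$V_n\to V$ and $\ell_n:=\operatorname{av}\{a_J^3/(\sqrt n+a_J)\}\to0$.*

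The next assumption is used only for the necessity of condition (c) below.

**Assumption 3.** *There is $c>0$ such that, for all $n$ and $J$,*
$$\mathbb E\big[\operatorname{tr}\{A_J^\top(I_p-S(Z_J)S(Z_J)^\top)A_J\}\,\big|\,\|Z_J\|\big]\ge c\,a_J^2\quad a.s.$$

It holds whenever the $\Sigma_J$ have uniformly bounded condition numbers, and hence for the spatial MTSE. It also holds for the equivariant MTSE with i.i.d. symmetric errors, as shown in the proof of Theorem 3.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For an arbitrary sequence $r_n>0$, consider the following statements.*

*(a) $r_n(\hat\beta_n-\beta_n)$ converges in distribution to a nonsingular normal law.*

*(b) For some positive definite $D$, $q_n(t)\to\frac12t^\top Dt$ for every $t$.*

*(c) $\omega_{n,2}\to0$, and $D_n$ converges to a positive definite $D$.*

*Then (c) implies (b) with the same $D$, and (b) implies*
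$$r_n(\hat\beta_n-\beta_n)=D^{-1}G_n+o_p(1)\Longrightarrow\mathcal N(0,D^{-1}VD^{-1}).\tag{6}$$
*If $V$ is positive definite, (a) and (b) are equivalent. If Assumption 3 also holds, all three are equivalent.*

**Remark 1.** *Condition (24) of LPT says that $\operatorname{av}a_J^3=o(\sqrt n)$. Together with their convergence of $\operatorname{Var}G_n$, it implies Assumption 2; see Lemma 2. Their condition (23) and their differentiability assumption are not needed. Their proof uses (b) with $r_n=\sqrt n$, as equation (41), and deduces it from $H_n\to D$. The next example shows that this deduction can fail.*

**Example 1.** Take $m=p=2$, $A_J=I_2$, standard normal errors, and
$$x_{2l-1}=(c_l,0)^\top,\qquad x_{2l}=(0,c_l)^\top,$$
where $c_l=l^{4/3}$ if $l$ is a perfect cube and $c_l=1$ otherwise. Call an index *special* if its $l$ is a cube. Each axis has $N\sim(n/2)^{1/3}$ special indices.

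The pairs containing a special index form a share $O(n^{-2/3})$. Their contribution to $G_n$, and to $q_n(t)$ with $r_n=\sqrt n$, is therefore $O(n^{-1/6})$. Put $g(a,b)=\mathbb ES^{(1)}(\varepsilon_1/a,\varepsilon_2/b)$. The other pairs in $\mathcal J$ have limiting share $1/2$ and $Z_J\sim\mathcal N(0,I_2)$. Hence (6) holds with $D=g(1,1)/2$, and both $D$ and $V$ are positive multiples of $I_2$.

Now consider $H_n$. We have
$$\|g(a,1)\|\le\mathbb E\big(|\varepsilon_1/a|^{-1/4}|\varepsilon_2|^{-3/4}\big)=O(a^{1/4}),$$
so pairs with exactly one special index contribute $O(n^{-1/3})$. The function $g$ is homogeneous of degree one, and is bounded and continuous on $(0,1]^2$. Pairs with two special indices thus contribute
$$\binom n2^{-1}\sum_{k,k'\le N}g(k^4,k'^4)\to D':=\frac12\int_0^1\!\!\int_0^1g(s^4,t^4)\,ds\,dt,$$
which is positive definite. So $H_n\to D+D'$.

The expected loss is smooth, condition (24) of LPT is trivial, and the left side of their (23) is $O(n^{1/2})$. All hypotheses of their Theorem 2 therefore hold. It gives the covariance $(D+D')^{-1}V(D+D')^{-1}$, whereas the true covariance is $D^{-1}VD^{-1}$.

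For the spatial MTSE with an intercept, a logarithmic moment of the design excludes this behavior.

**Corollary 1.** *Let $m=p$ and $A_J=I_p$, and let the first coordinate of every $x_i$ be one. Suppose the errors are symmetric, with densities bounded by a common constant. Suppose $V_n\to V$, $H_n\to D$ with $D$ positive definite, and*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\log(1+\delta\|x_i\|)=0.\tag{7}$$
*Then (6) holds with $r_n=\sqrt n$.*

**Berry–Esseen Bounds.** For a random vector $T$, let $d_{\rm c}(T)$ be the supremum of $|\mathbb P(T\in\mathcal C)-\mathbb P(\mathcal N(0,I_p)\in\mathcal C)|$ over convex Borel sets $\mathcal C$. Put
$$\sigma_n^2=\operatorname{av}a_J^2\sum_{i\in J}\mathbb E\{\mathbb E(\zeta_J\mid\varepsilon_i)\}^2 .$$

**Theorem 2.** *Suppose Assumption 1 holds. Let $H$ be a symmetric matrix, and suppose that $\operatorname{av}a_J^2\le K$, $\lambda_{\min}(V_n)\ge1/K$ and $\lambda_{\min}(H)\ge1/K$. Put*
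$$\delta_n=n^{-1/2}+\sigma_n+\omega_{n,k}+\|H-D_n\|,$$
*where $k=3$ for symmetric errors and $k=2$ otherwise. There is a constant $C=C(p,m,K)$ such that, for every $n$ and $r_n$,*
$$\mathbb P\big(\|r_nH(\hat\beta_n-\beta_n)-G_n\|>x\big)\le C\delta_n/x,\qquad0<x\le1,\tag{8}$$
$$d_{\rm c}\big(r_nV_n^{-1/2}H(\hat\beta_n-\beta_n)\big)\le C(\ell_n+\delta_n).\tag{9}$$

**Remark 2.** *Splitting the average at $a_J=\sqrt n$ gives $\sigma_n^2\le m(\omega_{n,2}+2\ell_n)$. Suppose Assumptions 1–3 hold, $V$ is positive definite and $\operatorname{av}a_J^2$ is bounded. Then (9) with $H=D_n$ tends to zero whenever (a) holds.*

For $m=p$, let $e_i=y_i-x_i^\top\beta_n$ and $\kappa_J=\|X_JA_J^{-1}\|$. We use the small-ball condition
$$\mathbb P(|e_i|\le s)\le(Ks)^{\gamma/p}\qquad\text{for all }s>0\text{ and all }i.\tag{10}$$
Errors with densities bounded by $K/2$ satisfy it for every $\gamma\le p$, but no density is required.

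**Corollary 2.** *Let $m=p$ and let Assumption 1 hold. Suppose (10) holds, either with $\gamma>2$, or with $\gamma=2$ and symmetric errors. Suppose $\operatorname{av}(1+a_J^4)(1+\kappa_J^2)\le K$, and that the eigenvalues of $V_n$ and $H_n$ are at least $1/K$. Then*
$$d_{\rm c}\big(\sqrt nV_n^{-1/2}H_n(\hat\beta_n-\beta_n)\big)\le C(p,K,\gamma)\,n^{-1/2}.$$
*If these conditions hold for all large $n$, then $\hat\beta_n=\beta_n+n^{-1/2}H_n^{-1}G_n+O_p(n^{-1})$.*

For the spatial MTSE, the moment condition holds as soon as $n^{-1}\sum_i\|x_i\|^2$ is bounded.

**The Equivariant MTSE.** Let the errors be i.i.d. with a fixed nondegenerate law. Let $X$ be the full design matrix, and let $h_i=x_i^\top(X^\top X)^{-1}x_i$ be the leverages. Put $\pi_i=\operatorname{av}\mathbf 1[i\in J]$ and $\Pi=\operatorname{diag}(\pi_i)$. With $J_0=\{1,\dots,p\}$ and $1/0=\infty$, define
$$\psi(s)=\mathbb E\frac{s}{(s^2+\varepsilon_2^2+\dots+\varepsilon_p^2)^{1/2}},\qquad\alpha=\Big(1-\frac1p\Big)\mathbb E\|\varepsilon_{J_0}\|^{-1},\qquad\tau^2=\frac{\mathbb E\psi^2(\varepsilon_1)}{\alpha^2},\tag{11}$$
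where $\psi(0)=0$. Finally, let
$$B_n=(X^\top\Pi^2X)^{-1/2}X^\top\Pi X,\qquad W_n=(X^\top\Pi^2X)^{-1/2}\sum_i\pi_ix_i\psi(\varepsilon_i).$$

**Theorem 3.** *Let $\hat\beta_n$ be the equivariant MTSE. Suppose the errors are i.i.d., nondegenerate and symmetric, and that $|\mathcal J|\ge\theta\binom np$ for a fixed $\theta>0$. The following are equivalent.*

*(i) $\max_ih_i\to0$ and $\alpha<\infty$.*

*(ii) For some $c\in(0,\infty)$,*
$$B_n(\hat\beta_n-\beta_0)=cW_n+o_p(1)\Longrightarrow\mathcal N\big(0,c^2\mathbb E\psi^2(\varepsilon_1)I_p\big).\tag{12}$$

*In that case $c=1/\alpha$, so the limit is $\mathcal N(0,\tau^2I_p)$. Moreover, if (10) holds with $\gamma=2$, then for every design with $|\mathcal J|\ge\theta\binom np$,*
$$d_{\rm c}\big(\tau^{-1}B_n(\hat\beta_n-\beta_0)\big)\le C\Big(\sum_ih_i^2\Big)^{1/2},\tag{13}$$
*where $C$ depends only on $p$, $\theta$ and the error law.*

A design is in *general position* if any $p$ of its rows are linearly independent. In that case $\pi_i=p/n$ and $B_n=(X^\top X)^{1/2}$.

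**Remark 3.** *The order $n^{-1/2}$ cannot be improved. Repeat each standard basis vector $k$ times, with $k$ even, and let the errors be $\pm1$ with equal probabilities. Corollary 2 and (13) both apply, and both bounds have order $n^{-1/2}$. With probability of order $n^{-1/2}$, the errors in the first group sum to zero and those in the second group are not all equal. The points $b_J-\beta_0$ are then not collinear, so their spatial median is unique. They are also invariant under reflection of the first coordinate. Hence $\hat\beta_n-\beta_0$ lies in a fixed hyperplane, which has normal probability zero.*

**Remark 4.** *The condition on $|\mathcal J|$ cannot be dropped. Let $k=\lfloor n^{1/4}\rfloor$, and take $n-k$ rows $(1,0)$, $k-1$ rows $(0,1)$ and one row $(1,1)$. Then $\max_ih_i\to0$. The weights are proportional to $k$, $n-k+1$ and $n-1$, so the last row supplies a share tending to one of $(X^\top\Pi^2X)_{11}$. The necessity argument in the proof of Theorem 3 then shows that (12) fails.*

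We now drop symmetry. Let $x_i=(1,z_i^\top)^\top$, and let $\tilde X$ have rows $(z_i-\bar z)^\top$. Write $\hat\beta_{1,n}$ and $\beta_{1,0}$ for the slope parts of $\hat\beta_n$ and $\beta_0$. Let $\mu$ minimize $s\mapsto\mathbb E(\|\varepsilon_{J_0}-s\mathbf 1\|-\|\varepsilon_{J_0}\|)$. Define $\psi$, $\alpha$ and $\tau$ by (11), with $e_i=\varepsilon_i-\mu$ in place of $\varepsilon_i$.

**Theorem 4.** *Let $\hat\beta_n$ be the equivariant MTSE in a model with an intercept and i.i.d. nondegenerate errors. Suppose the designs are in general position, $\max_ih_i\to0$ and $\alpha<\infty$. Then*
$$(\tilde X^\top\tilde X)^{1/2}(\hat\beta_{1,n}-\beta_{1,0})\Longrightarrow\mathcal N(0,\tau^2I_{p-1}).$$

## 4 Efficiency Consideration

In this section, we compare the equivariant MTSE with least squares when the errors have finite variance $\sigma^2$. LPT treated normal errors. Following the idea of Hodges and Lehmann (1956), we look for the worst error law.

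**Case 1.** Let the design be in general position, under the conditions of Theorem 3(i) or Theorem 4. In the first setting put $e_i=\varepsilon_i$. The asymptotic relative efficiency of the coefficients covered by these theorems is $\sigma^2/\tau^2$.

Jensen's inequality and exchangeability give $\mathbb E\psi^2(e_1)\le\mathbb E(e_1^2/\|e_{J_0}\|^2)=1/p$. By symmetry or by the definition of $\mu$,
$$\mathbb E\|e_{J_0}\|\le\mathbb E\|\varepsilon_{J_0}-\mathbb E\varepsilon_{J_0}\|\le\sigma\sqrt p .$$
Hence $\alpha\ge(1-1/p)/(\sigma\sqrt p)$, and
$$\sigma^2/\tau^2\ge(1-1/p)^2.\tag{14}$$
Equality holds when the errors are $\pm\sigma$ with equal probabilities.

**Case 2.** Suppose some subsamples are singular, under the conditions of Theorem 3(i). The asymptotic covariance is now
$$\tau^2(X^\top\Pi X)^{-1}X^\top\Pi^2X(X^\top\Pi X)^{-1}.$$
Discarding singular subsamples thus reweights the observations. By (26) below, this matrix is at most $(p/\theta)\tau^2(X^\top X)^{-1}$. Every contrast therefore has efficiency at least $(\theta/p)(1-1/p)^2$.

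## 5 Proofs

We begin with two lemmas and some elementary inequalities. The letter $C$ denotes constants that do not depend on $n$. A superscript $(i)$ means that $\varepsilon_i$ has been replaced by an independent copy. The first lemma is a standard use of the Hoeffding decomposition; compare Efron and Stein (1981).

**Lemma 1.** *Let $F=\operatorname{av}f_J$, where each $f_J$ is a bounded function of $\varepsilon_J$ with values in a Euclidean space. Put $F^\circ=\sum_i\{\mathbb E(F\mid\varepsilon_i)-\mathbb EF\}$. Then*
$$\mathbb E\|F-\mathbb EF\|^2\le\frac mn\operatorname{av}\mathbb E\|f_J\|^2,\qquad\mathbb E\|F-\mathbb EF-F^\circ\|^2\le\frac{m^2}{n^2}\operatorname{av}\mathbb E\|f_J\|^2,\tag{15}$$
$$\mathbb E\|F^\circ\|^2\le\frac mn\operatorname{av}\sum_{i\in J}\mathbb E\|\mathbb E(f_J\mid\varepsilon_i)\|^2,\qquad\sum_i\mathbb E\|F-F^{(i)}\|^2\le2m\,\mathbb E\|F-\mathbb EF\|^2.\tag{16}$$
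*The last inequality also holds with $F-F^\circ$ in place of $F$.*

**Proof.** Write $f_J=\sum_{I\subseteq J}f_{J,I}$ for the orthogonal Hoeffding decomposition. The components of $F$ are $F_I=\operatorname{av}f_{J,I}\mathbf 1[I\subseteq J]$. At most a share $(m/n)^{|I|}$ of the $m$-subsets contain $I$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|F_I\|^2\le(m/n)^{|I|}\operatorname{av}\mathbb E\|f_{J,I}\|^2\mathbf 1[I\subseteq J].$$
Summing over $|I|\ge1$, $|I|\ge2$ and $|I|=1$ gives the first three bounds. The last follows from $\mathbb E\|F-F^{(i)}\|^2=2\sum_{I\ni i}\mathbb E\|F_I\|^2$ and $|I|\le m$. □

Put $d_i=\sqrt n\operatorname{av}a_J\mathbf 1[i\in J]$. Changing $\varepsilon_i$ moves $G_n$ by at most $2d_i$, and $\|\xi_i\|\le2d_i$ under Assumption 1. Set $a_J=0$ outside $\mathcal J$. Then $d_i/m$ is the mean of $a_J/\sqrt n$ over the $m$-subsets containing $i$. Jensen's inequality for the convex functions $x^2$ and $x^3/(1+x)$ gives
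$$\sum_id_i^2\le m^2\operatorname{av}a_J^2,\qquad\sum_i\frac{d_i^3}{1+d_i}\le m^3\ell_n.\tag{17}$$

For all $z$ and $v$, we have
$$\frac{\|(I_p-S(z)S(z)^\top)v\|^2}{2\|z\|+2\|v\|}\le R(z,v)\le\min\Big\{2\|v\|,\frac{\|v\|^2}{2\|z\|}\Big\}.\tag{18}$$
This is immediate if $z=0$ or $v=0$, with $0/0=0$. Otherwise put $y=\|z\|-v^\top S(z)$. Then $R=\|z-v\|-y\ge\|z-v\|-|y|$, and $\|z-v\|^2-y^2$ is the numerator on the left. This gives the lower bound. The upper bounds follow from the triangle inequality and the concavity of the square root.

For $z\ne0$ we also have
$$\big|R(z,v)-\tfrac12v^\top S^{(1)}(z)v\big|\le C\|v\|^3/\|z\|^2.\tag{19}$$
For $\|v\|\le\|z\|/2$ this is Taylor's theorem. For larger $v$, each term on the left separately obeys the bound.

**Lemma 2.** *If Assumption 1 holds and $\ell_n\to0$, then $\mathbb E\|G_n-G_n^\circ\|^2\to0$ and, for every $t$ and every sequence $r_n$,*
$$Q_n(t)=q_n(t)+o_p(1+q_n(t)).$$
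*If also $V_n\to V$, then $G_n\Longrightarrow\mathcal N(0,V)$.*

**Proof.** For $\eta>0$,
$$\operatorname{av}a_J^2\mathbf 1[a_J>\eta\sqrt n]\le(1+1/\eta)\ell_n .$$
Hence $\operatorname{av}a_J^2=o(n)$, and (15) gives the first claim. By (17), $\max_id_i\to0$. Lindeberg's theorem applied to $\sum_i\xi_i$ then gives the last claim.

For the middle claim, put $f_J=r_nR(Z_J,A_Jt/r_n)$, so that $0\le f_J\le2a_J\|t\|$. If $a_J\le\eta\sqrt n$, then $f_J^2\le2\eta\sqrt n\|t\|f_J$. Thus (15) yields
$$\operatorname{Var}Q_n(t)\le m\operatorname{av}\mathbb Ef_J^2\le2m\eta\|t\|q_n(t)+4m\|t\|^2(1+1/\eta)\ell_n .$$
Take $\eta=\sqrt{\ell_n}$ and apply Chebyshev's inequality. □

**Proof of Theorem 1.**

*(c) implies (b).* Use (19) when $\zeta_J<1$, and $R\le2\|v\|$ when $\zeta_J=1$. This gives
$$\big|q_n(t)-\tfrac12t^\top D_nt\big|\le C(\|t\|+\|t\|^3)\,\omega_{n,2}.\tag{20}$$

*(b) implies (6).* By Lemma 2, $G_n$ is tight, and for each $t$ the convex function $Q_n(t)-t^\top G_n$ equals $\frac12t^\top Dt-t^\top G_n+o_p(1)$. By the basic corollary of Hjort and Pollard (1993), its minimizer is then $D^{-1}G_n+o_p(1)$. If $V$ is positive definite, (a) follows.

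*(a) implies (b), for positive definite $V$.* We first show that $q_n$ is locally bounded. Let $u_1,\dots,u_p$ be the standard basis. Fix $\rho>0$, and let $\mathcal P$ be the convex hull of the points $\pm\rho u_k$. Let $M_n$ be the maximum of $q_n$ on $\mathcal P$, which is attained at a vertex.

Suppose $M_n\to\infty$ along a subsequence. We may assume the maximizing vertex is a fixed $t_0$. Lemma 2, applied at the vertices, gives
$$Q_n(t_0)=M_n(1+o_p(1)),\qquad\max_{\mathcal P}Q_n\le M_n(1+o_p(1)).$$
By convexity, uniformly in $w\in\mathcal P$,
$$Q_n(2t_0-w)\ge2Q_n(t_0)-Q_n(w)\ge M_n(1-o_p(1)).$$
On the other hand, $Q_n(\hat t_n)\le\hat t_n^\top G_n=O_p(1)$. Therefore $\mathbb P(\hat t_n\in2t_0-\mathcal P)\to0$. This contradicts (a), because $2t_0-\mathcal P$ has nonempty interior.

It follows that every subsequence has a further subsequence along which $q_n$ converges to a finite convex function $q$ (Rockafellar, 1970, Theorem 10.9). We may also assume that $(\hat t_n,G_n)\Longrightarrow(t^*,G)$, where $G\sim\mathcal N(0,V)$. By Lemma 2 and the convexity lemma (Pollard, 1991), $Q_n\to q$ in probability, uniformly on compact sets. Passing to the limit in the minimizing property shows that $t^*$ almost surely minimizes $q(t)-t^\top G$.

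The convex conjugate $q^*$ is thus finite almost everywhere, hence everywhere, and $t^*=\nabla q^*(G)$ almost surely. Write the law of $t^*$ as $\mathcal N(t_1,\Omega)$. Let $D$ be the unique positive definite solution of $D^{-1}VD^{-1}=\Omega$. The map $g\mapsto t_1+D^{-1}g$ is the gradient of a convex function, and it also carries the law of $G$ to that of $t^*$.

McCann (1995) proved that two gradients of convex functions carrying an absolutely continuous law to the same law agree almost surely under the first law. Since $q^*(0)=0$, we obtain $q^*(g)=t_1^\top g+\frac12g^\top D^{-1}g$. Since $q^*\ge0$, we have $t_1=0$. Thus $q(t)=\frac12t^\top Dt$ for every subsequential limit, which proves (b).

*(b) implies (c), under Assumption 3.* For Borel sets $\mathcal B\subseteq(0,1]$ and $L\ge1$, put
$$\nu_n(\mathcal B)=\sqrt n\operatorname{av}a_J\mathbb E[\zeta_J;\zeta_J\in\mathcal B],$$
$$\bar q_n(L,\mathcal B)=\frac{\sqrt n\,r_n}{L^2}\sum_{k=1}^p\operatorname{av}\mathbb E\big[R(Z_J,LA_Ju_k/r_n);\zeta_J\in\mathcal B\big].$$
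Note that $r_n\|Z_J\|+a_J\le2a_J/\zeta_J$. The lower bound in (18) with Assumption 3, and the upper bound in (18), give respectively
$$\bar q_n(1,\mathcal B)\ge\frac c4\nu_n(\mathcal B),\qquad\bar q_n(L,\mathcal B)\le2p\int_{\mathcal B}\min\Big\{1,\frac1{Lx}\Big\}\,d\nu_n(x).\tag{21}$$
In particular, (b) implies that the total mass $\omega_{n,1}$ of $\nu_n$ is bounded.

For $\delta<1$, (19) shows that $\bar q_n(L,(0,\delta])$ and $\bar q_n(1,(0,\delta])$ lie within $CL\delta\,\omega_{n,1}$ of the same quadratic term. By (b), $\bar q_n(L,(0,1])-\bar q_n(1,(0,1])\to0$. Combining these facts with (21),
$$\frac c4\nu_n((\delta,1])\le2p\int_{(\delta,1]}\min\Big\{1,\frac1{Lx}\Big\}\,d\nu_n(x)+CL\delta+o(1).$$

Let $\nu$ be any weak subsequential limit of $\nu_n$ on $[0,1]$. Pass to the limit with $\delta$ not an atom of $\nu$. Then let $\delta\downarrow0$, and finally let $L\to\infty$. Dominated convergence gives $\nu((0,1])=0$. Hence $\omega_{n,2}=\int x\,d\nu_n\to0$, and (20) gives $D_n\to D$. □

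When $r_n=\sqrt n$ and $\mathbb P(Z_J=0)=0$ for all $J$, the definitions give
$$\omega_{n,2}+\|H_n-D_n\|\le2\operatorname{av}a_J^2\,\mathbb E\big(\zeta_J/\|Z_J\|\big).\tag{22}$$

**Proof of Corollary 1.** Here $a_J=1$, so $\ell_n\to0$. The smallest singular value of $X_J$ is at most $\sqrt p$, because $X_J$ has a column of ones. Let $u$ and $u'$ be orthonormal left singular vectors for the two smallest singular values. Since $\varepsilon_J=X_JZ_J$,
$$|u^\top\varepsilon_J|\le\sqrt p\,\|Z_J\|,\qquad|u'^\top\varepsilon_J|\le\|X_J\|\,\|Z_J\|.$$

Some coordinate of $u$ has modulus at least $p^{-1/2}$. By the Cauchy–Binet formula, some $2\times2$ minor of $(u,u')$ has modulus at least $\binom p2^{-1/2}$. Conditioning on the remaining errors shows that $u^\top\varepsilon_J$ and $(u^\top\varepsilon_J,u'^\top\varepsilon_J)$ have uniformly bounded densities. Hence
$$\mathbb P(\|Z_J\|\le s)\le Cs\min\{1,s\|X_J\|\}.$$
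Integration by parts gives
$$\mathbb E[\|Z_J\|^{-1};\|Z_J\|\le\delta]\le C\log(1+\delta\|X_J\|)\le C\sum_{j\in J}\log(1+\delta\|x_j\|).$$
On the event $\|Z_J\|>\delta$ we have $\zeta_J/\|Z_J\|\le n^{-1/2}\delta^{-2}$. By (7), the right side of (22) tends to zero, so (c) holds. □

**Proof of Theorem 2.** In this proof, constants depend only on $p$, $m$ and $K$. Write $r=r_n$.

*Step 1: expansion of the subgradients.* Let $S^{(2)}$ be the second derivative of $S$. For $z\ne0$ and every subgradient $s$ of the norm at $z-v$,
$$\big\|S(z)-s-S^{(1)}(z)v+\tfrac12S^{(2)}(z)[v,v]\big\|\le C\|v\|^3/\|z\|^3.$$
As with (19), this follows from Taylor's theorem if $\|v\|\le\|z\|/2$, and term by term otherwise. Define
$$\hat D=\frac{\sqrt n}r\operatorname{av}A_J^\top S^{(1)}(Z_J)A_J\mathbf 1[\zeta_J<1],\qquad U=\sqrt n\operatorname{av}a_J\zeta_J^3,$$
$$\hat T[t,t']=\frac{\sqrt n}{r^2}\operatorname{av}A_J^\top S^{(2)}(Z_J)[A_Jt,A_Jt']\mathbf 1[\zeta_J<1].$$
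Put $Y=\|\hat D-H\|+\|\hat T\|+U$, using Euclidean norms of the entries.

Every $g\in\partial Q_n(t)$ has the form $\sqrt n\operatorname{av}A_J^\top(S(Z_J)-s_J)$, where $s_J$ is a subgradient of the norm at $Z_J-A_Jt/r$. Apply the expansion when $\zeta_J<1$, and use $\|S(Z_J)-s_J\|\le2$ when $\zeta_J=1$. We obtain
$$\|g-Ht\|\le C_0(1+\|t\|)^3Y\qquad\text{for all }t\text{ and all }g\in\partial Q_n(t).\tag{23}$$

*Step 2: moments.* Each of $\hat D$, $\hat T$ and $U$ has the form $\sqrt n\operatorname{av}f_J$ with $\|f_J\|\le Ca_J\zeta_J$. By Lemma 1, each has total variance at most $C(\sigma_n^2+1/n)$.

Their means satisfy $\mathbb E\hat D=D_n$, $\mathbb EU=\omega_{n,3}\le\omega_{n,2}$ and $\|\mathbb E\hat T\|\le C\omega_{n,2}$. For symmetric errors $\mathbb E\hat T=0$, because $S^{(2)}$ is odd and $Z_J$ is symmetric. With $F=G_n-G_n^\circ$, Lemma 1 therefore gives
$$\mathbb EY^2+\mathbb E\|F\|^2+\sum_i\mathbb E(Y-Y^{(i)})^2+\sum_i\mathbb E\|F-F^{(i)}\|^2\le C\delta_n^2.\tag{24}$$
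By (17), $\sum_id_i^2\le m^2K$. The bounded differences inequality (McDiarmid, 1989) then bounds every fixed moment of $\|G_n\|$ and $\|G_n^\circ\|$ by a constant.

*Step 3: localization.* Put $\rho=K(\|G_n\|+2)$, $\Delta_0=C_0(1+\rho)^3Y$ and $O=\{\Delta_0\le1\}$. On $O$, if $\|t\|=\rho$ and $g\in\partial Q_n(t)$, then (23) gives
$$t^\top(g-G_n)\ge\rho\,(\rho/K-1-\|G_n\|)>0.$$
Since $G_n\in\partial Q_n(\hat t_n)$, monotonicity of the subdifferential forces $\|\hat t_n\|\le\rho$. Applying (23) at $\hat t_n$, we get $\|H\hat t_n-G_n\|\le\Delta_0$ on $O$. Step 2 and the Cauchy–Schwarz inequality give $\mathbb E\Delta_0\le C\delta_n$. Markov's inequality now proves (8) and $\mathbb P(O^c)\le C\delta_n$.

*Step 4: normal approximation.* We use Corollary 2.2 of Shao and Zhang (2022). Let $W=\sum_i\eta_i$ have covariance $I_p$, where $\eta_i$ is a centered function of $\varepsilon_i$. Let $T$ and $\Delta\ge0$ be functions of the errors with $\|T-W\|\le\Delta$ on $O$. Their result states that
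$$d_{\rm c}(T)\le259\sqrt p\sum_i\mathbb E\|\eta_i\|^3+2\mathbb E(\|W\|\Delta)+2\sum_i\mathbb E\big(\|\eta_i\|\,|\Delta-\Delta^{(i)}|\big)+\mathbb P(O^c).$$
Take $\eta_i=V_n^{-1/2}\xi_i$, $T=V_n^{-1/2}H\hat t_n$ and $\Delta=\sqrt K(\|F\|+\Delta_0)$.

Since $\|\eta_i\|\le Cd_i$ and $d_i\le C$, the first term is at most $C\ell_n$ by (17). The second is at most $C\delta_n$ by Step 2 and Hölder's inequality. For the third, $|\rho-\rho^{(i)}|\le2Kd_i$ gives
$$|\Delta-\Delta^{(i)}|\le C\|F-F^{(i)}\|+C(1+\rho)^3|Y-Y^{(i)}|+Cd_i(1+\rho^{(i)})^2Y^{(i)}.$$
Multiply by $d_i$, take expectations and sum. The Cauchy–Schwarz inequality, (24) and $\sum_id_i^2\le C$ bound the result by $C\delta_n$. This proves (9). □

**Proof of Corollary 2.** Take $r_n=\sqrt n$ and put $w_J=a_J\kappa_J/\sqrt n$. Since $e_J=X_JA_J^{-1}Z_J$, we have $\|e_J\|\le\kappa_J\|Z_J\|$. Hence $\zeta_J\le\min\{1,w_J/\|e_J\|\}$.

In both cases (10) holds with $\gamma=2$, so $\mathbb P(\|e_J\|\le s)\le K^2s^2$. Integrating this bound gives
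$$\mathbb E\zeta_J^3\le3K^2w_J^2,\qquad\mathbb E[\|e_J\|^{-1};\|e_J\|\le w_J]\le2K^2w_J.$$
If $\gamma>2$, then $\mathbb E\|e_J\|^{-2}\le C$, and so also $\mathbb E\zeta_J^2\le Cw_J^2$.

Next, for $i\in J$,
$$\|e_J\|^{-1}\le|e_i|^{-1/(2p)}\prod_{j\in J\setminus\{i\}}|e_j|^{-\lambda},\qquad\lambda=\frac{2p-1}{2p(p-1)}<\frac2p.$$
By (10), inverse moments of $|e_j|$ of each fixed order below $2/p$ are bounded. Thus $\mathbb E(\zeta_J\mid\varepsilon_i)\le Cw_J|e_i|^{-1/(2p)}$, and the square of the right side has mean at most $Cw_J^2$.

Finally, $\zeta_J=1$ implies $\|e_J\|\le w_J$. Collecting these bounds, with $k$ as in Theorem 2,
$$\omega_{n,k}+\|H_n-D_n\|\le Cn^{-1/2}\operatorname{av}a_J^3\kappa_J^2,\qquad\sigma_n^2\le Cn^{-1}\operatorname{av}a_J^4\kappa_J^2.\tag{25}$$
Also $\ell_n\le n^{-1/2}\operatorname{av}a_J^3$. Theorem 2 with $H=H_n$ gives both claims. □

**Proof of Theorem 3.** Let $x_i\ne0$. Every $J\in\mathcal J$ either contains $i$ or can be changed into a member of $\mathcal J$ containing $i$ by one exchange. Each such member arises from at most $n$ sets $J$. Therefore
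$$\theta/n\le\pi_i\le p/n\qquad\text{whenever }x_i\ne0.\tag{26}$$

A linear change of parameter multiplies $B_n(\hat\beta_n-\beta_0)$ and $W_n$ by the same orthogonal matrix. We may thus assume $X^\top X=nI_p$ and take $r_n=\sqrt n$. Then $Z_J=\varepsilon_J$ and $\|x_i\|^2=nh_i$. With $s_n=(p\max_ih_i)^{1/2}$, (26) gives
$$\theta\le\operatorname{av}a_J^2\le p^2,\qquad a_J\le s_n\sqrt n,\qquad\ell_n\le p^2s_n.$$

Invariance under sign changes and permutations of the errors gives $\xi_i=\sqrt n\,\pi_ix_i\psi(\varepsilon_i)$. It also gives $\mathbb E[S(\varepsilon_J)S(\varepsilon_J)^\top\mid\|\varepsilon_J\|]=I_p/p$ on $\{\varepsilon_J\ne0\}$. Hence Assumption 3 holds with $c=1/2$, and
$$V_n=n\,\mathbb E\psi^2(\varepsilon_1)\,X^\top\Pi^2X,\qquad H_n=\alpha X^\top\Pi X\quad\text{if }\alpha<\infty.$$
Since $\psi(s)$ has the sign of $s$, the bounded variable $\psi(\varepsilon_1)$ is nondegenerate. By (26), the eigenvalues of $V_n$ and $X^\top\Pi X$ are bounded away from zero and infinity. Passing to subsequences, we may assume both matrices converge.

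Suppose (i) holds. The right side of (22) is at most
$$2p^2\,\mathbb E\big[\|\varepsilon_{J_0}\|^{-1}\min\{1,s_n/\|\varepsilon_{J_0}\|\}\big],$$
which tends to zero by dominated convergence. Thus (c) holds, and Theorem 1 gives $\sqrt nH_n(\hat\beta_n-\beta_0)=G_n^\circ+o_p(1)$. This is (12) with $c=1/\alpha$. The constant is unique because $W_n$ has a nondegenerate limit.

Suppose (ii) holds. We follow Huber's (1973) argument for least squares. If $\max_ih_i$ does not tend to zero, then by (26), along a subsequence, $W_n$ has a summand $w_n\psi(\varepsilon_{i_n})$ with $w_n\to w\ne0$. The sum of the other terms is tight and independent of it. The normal limit therefore has the law of $w\psi(\varepsilon_1)$ as a convolution factor. By Cramér's (1936) theorem, every such factor is normal. This is impossible for a bounded nondegenerate variable, so $s_n\to0$.

Assumptions 1–3 and statement (a) now hold. By Theorem 1 and (21), $\omega_{n,1}$ is bounded. But
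$$\omega_{n,1}\ge\theta\,\mathbb E\big[1/\max\{\|\varepsilon_{J_0}\|,s_n\}\big],$$
so Fatou's lemma gives $\alpha<\infty$.

For (13), note that (10) implies $\alpha<\infty$. Also $\kappa_J=1$ and $\sqrt nV_n^{-1/2}H_n=B_n/\tau$. By (26),
$$n^{-1}\operatorname{av}a_J^4\le p^2\sum_ih_i^2,\qquad n^{-1/2}\operatorname{av}a_J^3\le p^2\Big(\sum_ih_i^2\Big)^{1/2}.$$
Since $\sum_ih_i=p$, we have $\sum_ih_i^2\ge p^2/n$. Now apply Theorem 2 and (25). □

**Proof of Theorem 4.** Center and standardize the $z_i$, so that $X^\top X=nI_p$ and $\bar x=u_1$. Take $r_n=\sqrt n$ and $\beta_n=\beta_0+\mu u_1$, so that $Z_J=e_J$.

Since $\alpha<\infty$, the vector $e_{J_0}$ has no atom at zero. The definition of $\mu$ then gives $\mathbf 1^\top\mathbb ES(e_{J_0})=0$. By exchangeability $\mathbb ES(e_{J_0})=0$, which is Assumption 1. As in the preceding proof, $\ell_n$, $\omega_{n,2}$ and $H_n-D_n$ tend to zero.

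The matrix $\Gamma=\mathbb ES^{(1)}(e_{J_0})$ is positive definite, because $e_{J_0}$ is not concentrated on a line. Its diagonal entries equal $\alpha$, and its other entries have a common value $\alpha'$. Hence
$$H_n=\frac{p\alpha}n\sum_ix_ix_i^\top+\frac{p(p-1)\alpha'}{n(n-1)}\sum_{i\ne j}x_ix_j^\top\to D=p\alpha I_p+p(p-1)\alpha'u_1u_1^\top.$$
This limit is positive definite, since $\alpha+(p-1)\alpha'$ is an eigenvalue of $\Gamma$.

With $\chi(e_1)=\mathbb E(e_2/\|e_{J_0}\|\mid e_1)$, we have
$$\xi_i=\frac p{\sqrt n}\Big\{x_i\psi(e_i)+\frac{p-1}{n-1}(nu_1-x_i)\chi(e_i)\Big\}.$$
It follows that $V_n$ converges, and the slope block of its limit is $p^2\mathbb E\psi^2(e_1)I_{p-1}$. Thus (c) holds, and Theorem 1 gives (6), which does not require $V$ to be nonsingular. Since $D$ is block diagonal, the slope block of $D^{-1}VD^{-1}$ is $\tau^2I_{p-1}$. Undoing the standardization completes the proof. □

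## References

[1] Bose, A. (1998). Bahadur representation of $M_m$ estimates. *Ann. Statist.* **26**, 771–777.

[2] Brunel, V.-E. (2025). Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.

[3] Cai, Z.-J., Yang, J.-C. and Zhang, Z.-S. (2026). Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.

[4] Chaudhuri, P. (1992). Multivariate location estimation using extension of R-estimates through U-statistics type approach. *Ann. Statist.* **20**, 897–916.

[5] Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* **41**, 405–414.

[6] Dang, X., Peng, H., Wang, X. and Zhang, H. (2009). The Theil-Sen estimators in a multiple linear regression model. *Manuscript*.

[7] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

[8] Ferger, D. (2025). Minimizers of U-processes and their domains of attraction. arXiv:2503.14467.

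[9] Hjort, N.L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

[10] Hodges, J.L. and Lehmann, E.L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27**, 324–335.

[11] Huber, P.J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1**, 799–821.

[12] Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.* **26**, 755–770.

[13] Li, F., Peng, H. and Tan, F. (2009). The asymptotics of the Mahalanobis depth-based Theil-Sen estimators in multiple linear models. *Manuscript*.

[14] McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* **80**, 309–323.

[15] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148–188.

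[16] Peng, H., Wang, S. and Wang, X. (2008). Consistency and asymptotic distribution of the Theil-Sen estimator. *J. Statist. Plann. Inference* **138**, 1836–1850.

[17] Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

[18] Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press.

[19] Sen, P.K. (1968). Estimates of the regression coefficient based on Kendall's tau. *J. Amer. Statist. Assoc.* **63**, 1379–1389.

[20] Shao, Q.-M. and Zhang, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli* **28**, 1548–1576.

[21] Shen, G. (2009). Asymptotics of a Theil-type estimate in linear regression. *Statist. Probab. Lett.* **79**, 1053–1064.

[22] Smirnov, N.V. (1952). Limit distributions for the terms of a variational series. *Amer. Math. Soc. Transl.* **67**.

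[23] Theil, H. (1950). A rank-invariant method of linear and polynomial regression analysis, I. *Proc. Kon. Ned. Akad. v. Wetensch.* **A53**, 386–392.

[24] Zhou, W. and Serfling, R. (2008). Multivariate spatial U-quantiles: a Bahadur-Kiefer representation, a Theil-Sen estimator for multiple regression, and a robust dispersion estimator. *J. Statist. Plann. Inference* **138**, 1660–1678.
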